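# A Short Proof of Sparse Recovery by $L_1/L_2$ under the Strong Null Space Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a theorem of Rahimi, Wang, Dong, and Lou, which says that a sparse solution of a linear system locally minimizes the ratio $L_1/L_2$ when the matrix has the strong null space property (sNSP). We prove it by comparing two one-line estimates of an $L_1$ norm. The proof uses no derivatives, limits, auxiliary lemmas, or case distinctions. It also gives a stronger conclusion under the same hypothesis: the sparse solution is the unique global minimizer.

## 1. Introduction

A basic task in compressed sensing is to recover an $s$-sparse vector $\mathbf x\in\mathbb R^n$, that is, one with at most $s$ nonzero entries, from $\mathbf b=A\mathbf x$, where $A\in\mathbb R^{m\times n}$ has few rows. Minimizing the $L_1$ norm recovers all such vectors exactly when $A$ has the null space property (NSP) of order $s$ [1, 2]. A scale-invariant alternative, for $\mathbf b\ne\mathbf 0$, is

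$$
\min_{\mathbf z\in\mathbb R^n}\ \frac{\|\mathbf z\|_1}{\|\mathbf z\|_2}\quad\text{s.t.}\quad A\mathbf z=\mathbf b. \tag{1.1}
$$

Yin, Esser, and Xin [5] analyzed this model for nonnegative signals. To treat arbitrary signs, Rahimi, Wang, Dong, and Lou [3] introduced the following condition. We write $\bar T$ for the complement of $T$ in $[n]=\{1,\dots,n\}$, and $\mathbf v_T$ for the vector that equals $\mathbf v$ on $T$ and vanishes elsewhere.

**Definition 1.1** (strong null space property [3])**.** The matrix $A$ has the sNSP of order $s$ if

$$
(s+1)\|\mathbf v_T\|_1\le\|\mathbf v_{\bar T}\|_1\qquad\text{for all }\mathbf v\in\ker(A)\text{ and all }T\subset[n]\text{ with }|T|\le s. \tag{1.2}
$$

The main theorem of [3] states that, under this condition, every $s$-sparse feasible vector $\mathbf x$ is a local minimizer of (1.1). Its proof differentiates the squared ratio along each line through $\mathbf x$. Three lemmas and a nested case analysis then control the sign of the derivative on an interval that does not depend on the line.

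Later work gives other routes to local minimality. Xu, Narayan, Tran, and Webster [4, Theorem 3.1] rearrange the perturbation and apply a Taylor estimate. The shortest earlier route we know is sketched in their Remark 3.5, which computes the directional derivative at $\mathbf x$ and bounds it under the condition $(\sqrt s+1)\|\mathbf v_T\|_1<\|\mathbf v_{\bar T}\|_1$. To deduce the theorem of [3], one must still pass from positive directional derivatives to a full neighborhood, and treat $s=1$ separately. Yu and Huang [6, Theorem 3.2 and Corollary 3.3] give a complete local argument for a larger family of ratios, using the mean value theorem, Bernoulli's inequality, compactness, and a shrinking radius. For large $s$, the uniform local results in [4, 6] assume less than (1.2), and we do not reprove them here.

Global minimality was obtained in [4, Theorem 4.1] under a different hypothesis,

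$$
\inf_{\mathbf v\in\ker(A)\setminus\{\mathbf 0\}}\frac{\|\mathbf v\|_1}{\|\mathbf v\|_2}>3\sqrt s, \tag{1.3}
$$

and was extended to other ratios in [6, 7]. The sNSP does not imply (1.3) in general.

In this paper, we linearize the $L_2$ norm at the competing point $\mathbf y=\mathbf x+\mathbf v$ instead of at $\mathbf x$. The standard subgradient inequality gives

$$
\|\mathbf y\|_2\le\|\mathbf x\|_2+\frac{\langle\mathbf y,\mathbf v\rangle}{\|\mathbf y\|_2}\le\|\mathbf x\|_2+\frac{\|\mathbf y\|_1}{\|\mathbf y\|_2}\,\|\mathbf v\|_\infty .
$$

There is no remainder term, so $\mathbf v$ need not be small. Moreover, the coefficient of $\|\mathbf v\|_\infty$ is the objective value at $\mathbf y$, which is at most $\sqrt s$ if $\mathbf y$ is as good as $\mathbf x$. We combine this with the classical lower bound on $\|\mathbf x+\mathbf v\|_1$ from the NSP theory [1, 2], which is also used in [6, 7]. To our knowledge, neither this argument nor the statement that the sNSP implies global minimality has appeared before.

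Section 2 gives an example and states the result, and Section 3 concludes. The complete proof is in the Appendix and depends only on Definition 1.1.

## 2. Global optimality in the $L_1/L_2$ model

We first examine a small system in which (1.2) is tight, and then turn to general matrices.

### 2.1. Toy example

Define $A\in\mathbb R^{7\times8}$ by $(A\mathbf z)_i=z_i-z_{i+1}$. Its null space is spanned by the all-ones vector $\mathbf 1$, so (1.2) holds for $s=2$, with equality when $|T|=2$. Let $\mathbf x=(1,1,0,\dots,0)^T$, whose ratio is $\sqrt2$, and let $\mathbf b=A\mathbf x$. The feasible vectors are $\mathbf y=\mathbf x+t\mathbf 1$ with $t\in\mathbb R$, and

$$
\|\mathbf y\|_1^2-2\|\mathbf y\|_2^2=24\,|t|\,\big(|1+t|+|t|\big).
$$

This is positive for every $t\neq0$, so $\mathbf x$ is the unique global minimizer. Criterion (1.3) does not detect this, since $\|\mathbf 1\|_1/\|\mathbf 1\|_2=2\sqrt2<3\sqrt2$.

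### 2.2. Theoretical properties

The conclusion of the example holds for every matrix with the sNSP.

**Theorem 2.1.** *Let $A\in\mathbb R^{m\times n}$ have the sNSP of order $s$, and let $\mathbf x$ be an $s$-sparse vector with $A\mathbf x=\mathbf b\neq\mathbf 0$. Then*

$$
\frac{\|\mathbf x\|_1}{\|\mathbf x\|_2}<\frac{\|\mathbf x+\mathbf v\|_1}{\|\mathbf x+\mathbf v\|_2}\qquad\text{for every }\mathbf v\in\ker(A)\setminus\{\mathbf 0\}. \tag{2.1}
$$

Under the same hypotheses, the theorem of [3] asserts the non-strict form of (2.1) for $0<\|\mathbf v\|_2\le t^*$, with some $t^*>0$. It follows from Theorem 2.1 with any choice of $t^*$.

The next proposition settles how the sNSP is related to the earlier global criterion (1.3). It is not used in the proof of Theorem 2.1.

**Proposition 2.2.** *If $A$ has the sNSP of order $s\ge1$, then $\|\mathbf v\|_1\ge\sqrt{s(s+2)}\,\|\mathbf v\|_2$ for all $\mathbf v\in\ker(A)$. The constant is best possible.*

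*Proof.* We may assume $\mathbf v\ne\mathbf 0$, which forces $n>s$, and scale so that $\|\mathbf v\|_1=s+2$. Let $T$ index $s$ entries of largest magnitude, and let $\theta=\min_{i\in T}|v_i|$. By (1.2), $s\theta\le\|\mathbf v_T\|_1\le1$. Hence

$$
\|\mathbf v\|_2^2-(s+2)\theta=\sum_{i=1}^n|v_i|\,(|v_i|-\theta)\le\sum_{i\in T}(|v_i|-\theta)\le1-s\theta .
$$

Thus $\|\mathbf v\|_2^2\le1+2\theta\le(s+2)/s$, which is the claimed bound. If $n=s(s+2)$ and $\ker(A)$ is spanned by $\mathbf 1$, then (1.2) holds and the bound is attained. $\square$

So the sNSP implies (1.3) exactly when $s\ge8$. In that range, Theorem 2.1 could also be assembled from Proposition 2.2 and [4, Theorem 4.1]. The direct proof needs neither result and covers all $s$ at once.

## 3. Conclusions and future works

We have derived the local optimality theorem of [3] from the triangle, Cauchy–Schwarz, and Hölder inequalities alone, and have shown that its hypothesis already guarantees exact recovery by (1.1). A natural next question is how far the factor $s+1$ in (1.2) can be lowered while keeping the global conclusion. The results of [4, 6] show that a factor of order $\sqrt s$ suffices for the local one.

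## Appendix: proof of Theorem 2.1

Fix $\mathbf v\in\ker(A)\setminus\{\mathbf 0\}$ and let $\mathbf y=\mathbf x+\mathbf v$. Since $A\mathbf y=A\mathbf x\ne\mathbf 0$ and $\mathbf y\ne\mathbf x$, the vectors $\mathbf x$ and $\mathbf y$ are nonzero and not parallel. Let $S$ be the support of $\mathbf x$, so $1\le|S|\le s$, and put

$$
r=\frac{\|\mathbf y\|_1}{\|\mathbf y\|_2},\qquad \delta=\frac{\|\mathbf v\|_1}{s+2}.
$$

Adding $\|\mathbf v_T\|_1$ to both sides of (1.2) shows that $\|\mathbf v_T\|_1\le\delta$ whenever $|T|\le s$. In particular, $\|\mathbf v_S\|_1\le\delta$ and $\|\mathbf v\|_\infty\le\delta$.

The triangle inequality gives

$$
\|\mathbf y\|_1=\|\mathbf x+\mathbf v_S\|_1+\|\mathbf v_{\bar S}\|_1\ \ge\ \|\mathbf x\|_1+\|\mathbf v\|_1-2\|\mathbf v_S\|_1\ \ge\ \|\mathbf x\|_1+s\,\delta. \tag{A.1}
$$

The strict Cauchy–Schwarz inequality $\langle\mathbf y,\mathbf x\rangle<\|\mathbf y\|_2\|\mathbf x\|_2$ and the bound $\langle\mathbf y,\mathbf v\rangle\le\|\mathbf y\|_1\,\delta$ give

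$$
\|\mathbf y\|_1=r\|\mathbf y\|_2=r\,\frac{\langle\mathbf y,\mathbf x\rangle+\langle\mathbf y,\mathbf v\rangle}{\|\mathbf y\|_2}\ <\ r\|\mathbf x\|_2+r^2\delta. \tag{A.2}
$$

Suppose that $r\le\|\mathbf x\|_1/\|\mathbf x\|_2$. Then $r\|\mathbf x\|_2\le\|\mathbf x\|_1$. Also $r^2\le s$, because the $s$-sparse vector $\mathbf x$ satisfies $\|\mathbf x\|_1\le\sqrt s\,\|\mathbf x\|_2$. So (A.2) contradicts (A.1), which proves (2.1). $\square$

## References

[1] A. Cohen, W. Dahmen, and R. DeVore, *Compressed sensing and best $k$-term approximation*, J. Amer. Math. Soc., 22 (2009), pp. 211–231.

[2] D. L. Donoho and X. Huo, *Uncertainty principles and ideal atomic decomposition*, IEEE Trans. Inf. Theory, 47 (2001), pp. 2845–2862.

[3] Y. Rahimi, C. Wang, H. Dong, and Y. Lou, *A scale-invariant approach for sparse signal recovery*, SIAM J. Sci. Comput., 41 (2019), pp. A3649–A3672; arXiv:1812.08852.

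[4] Y. Xu, A. Narayan, H. Tran, and C. G. Webster, *Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing*, Appl. Comput. Harmon. Anal., 55 (2021), pp. 486–511. Statement numbers refer to arXiv:2004.05873.

[5] P. Yin, E. Esser, and J. Xin, *Ratio and difference of $l_1$ and $l_2$ norms and sparse representation with coherent dictionaries*, Commun. Inf. Syst., 14 (2014), pp. 87–109.

[6] L. Yu and N. Huang, *Sparse recovery via $\ell_p^p/\ell_q^p$ ratio minimization: theory and algorithm*, arXiv:2605.25397 (2026).

[7] Z. Zhou and J. Yu, *Minimization of the $q$-ratio sparsity with $1<q\le\infty$ for signal recovery*, arXiv:2010.03402 (2020).
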